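# A short convergence proof for second-order recursive ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the almost sure rate and the asymptotic normality of the stochastic Newton algorithm of Godichon-Baggioni, Portier and Lu for ridge logistic regression. The error, multiplied by the accumulated Hessian, is shown to be a sum of independent and identically distributed vectors plus a negligible remainder. The proof uses no martingale limit theorem, no preliminary proof of strong consistency and no rate for the Hessian estimates. It requires three moments instead of more than four, and it improves the rate from $\ln n/n$ to $\ln\ln n/n$.

**Keywords:** Ridge regression; logistic regression; stochastic Newton algorithm; asymptotic linearity; law of the iterated logarithm

## 1. Introduction

When observations arrive one at a time, a ridge parameter $\beta_\lambda$ can be estimated by a Newton-type recursion

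$$\widehat\beta_n=\widehat\beta_{n-1}-Q_n^{-1}g_n(\widehat\beta_{n-1}),\tag{1}$$

where $g_n$ is the gradient of the penalized loss of the $n$-th observation and $Q_n/n$ estimates the Hessian $H_\lambda$ of the risk at $\beta_\lambda$. Godichon-Baggioni, Portier and Lu [4] designed matrices $Q_n$ whose inverses are obtained by two rank-one updates per step. Their main result [4, Theorem 4] concerns logistic regression. It states that, if the predictors have a moment of some order greater than 4, then $\|\widehat\beta_n-\beta_\lambda\|^2=O(\ln n/n)$ almost surely and $\sqrt n(\widehat\beta_n-\beta_\lambda)$ is asymptotically normal.

The proof in [4] checks eight hypotheses of the general theory of [3], which extends the method of [2]. This method first obtains strong consistency from the Robbins–Siegmund theorem. It then establishes in turn the convergence of $Q_n/n$, a rate for $\widehat\beta_n$ by a martingale strong law, a rate for $Q_n/n$, and normality by a martingale central limit theorem. In [6], the rate for $Q_n/n$ is dispensed with, but the martingale tools remain. The results of [2, 3, 6] are stated for a matrix computed before the new observation arrives, whereas $Q_n$ in (1) depends on that observation. Such a dependence is considered in [1], for another algorithm with bounded predictors, again through the Robbins–Siegmund theorem and a martingale decomposition.

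In this note, we prove directly that, almost surely,

$$\frac{Q_n}{n}\longrightarrow H_\lambda\qquad\text{and}\qquad Q_n(\widehat\beta_n-\beta_\lambda)=-\sum_{k=1}^n g_k(\beta_\lambda)+o(\sqrt n).\tag{2}$$

The summands are i.i.d., so both conclusions follow at once from classical limit theorems. Multiplying the error by the normalizing matrix is an old device from recursive least squares and recursive identification [7]. It is used in [9] to give general conditions for asymptotic linearity with predictable matrices, and in [8] for renewable estimators. Our first step is also standard: it is the descent inequality of [2, 3], of which we only take the expectation.

Two observations shorten the rest of the proof. First, up to a periodic correction and a vanishing term, the increment of $Q_n$ is the derivative of $g_n$ itself. The linearization can therefore be done observation by observation, and it leaves no martingale remainder. Second, the resulting identity only needs the iterates to converge in the Cesàro sense, which the expected descent already provides.

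Section 2 treats linear regression as an illustration, and is not needed for the sequel. The main theorem, on logistic regression, is stated in Section 3. All proofs are gathered in Section 4.

## 2. Ridge linear regression

Throughout the paper, $(X_n,Y_n)_{n\ge1}$ are independent copies of a pair $(X,Y)$ with $X\in\mathbb R^p$. The constants $\lambda$ and $\alpha$ are positive, and the initial value $\widehat\beta_0$ is bounded and independent of the data. We write $(e_j)$ for the canonical basis and $\|\cdot\|$ for the Euclidean and operator norms.

In the centered linear setting of [4], one has $H_\lambda=\mathbb E[XX^T]+\lambda I_p$ and $\beta_\lambda=H_\lambda^{-1}\mathbb E[XY]$. With $Z_k=e_{(k\bmod p)+1}$, the algorithm is (1) with

$$g_n(h)=(h^TX_n-Y_n)X_n+\lambda h,\qquad Q_n=\alpha I_p+\sum_{k=1}^n\left(X_kX_k^T+\lambda pZ_kZ_k^T\right).\tag{3}$$

**Theorem 1.** *If $\mathbb E\|X\|^4$ and $\mathbb E\|XY\|^2$ are finite, the estimates given by (1) and (3) satisfy (2), and $\|\widehat\beta_n-\beta_\lambda\|^2=O(\ln\ln n/n)$ almost surely.*

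This is proved in Section 4.2.

## 3. Ridge logistic regression

### 3.1. Framework

Set $d=p+1$, $\phi=(1,X^T)^T$, $A=I_d-e_1e_1^T$ and $\pi(x)=e^x/(1+e^x)$. Suppose that $X$ is square integrable and that $Y\in\{0,1\}$ follows a logistic model given $X$. The only consequence of the model that we use is

$$q:=\min\{\mathbb P(Y=0),\mathbb P(Y=1)\}>0.$$

With $\ell(x,y)=\ln(1+e^x)-xy\ge0$, the penalized risk is

$$G_\lambda(h)=\mathbb E\left[\ell(h^T\phi,Y)\right]+\frac\lambda2\|Ah\|^2,\qquad h\in\mathbb R^d.$$

The normalization $\lambda/2$ is the one that corresponds to the gradient, the Hessian and the algorithm of [4]. By dominated convergence,

$$\nabla G_\lambda(h)=\mathbb E\left[(\pi(h^T\phi)-Y)\phi\right]+\lambda Ah,\qquad\nabla^2G_\lambda(h)=\mathbb E\left[\pi'(h^T\phi)\phi\phi^T\right]+\lambda A,$$

and the Hessian is continuous and bounded. It is positive definite, because the kernel of $A$ is spanned by $e_1$, while $e_1^T\phi=1$ and $\pi'>0$. Since $\ell$ is 1-Lipschitz in $x$ and $\mathbb E[\ell(x,Y)]\ge q|x|$, we also have, for $(z_0,z)\in\mathbb R\times\mathbb R^p$,

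$$G_\lambda(z_0,z)\ge q|z_0|-\|z\|\,\mathbb E\|X\|+\frac\lambda2\|z\|^2 .$$

Thus $G_\lambda$ is coercive and has a unique minimizer $\beta_\lambda$. We put $H_\lambda=\nabla^2G_\lambda(\beta_\lambda)$.

### 3.2. The stochastic Newton algorithm

Fix $c_\gamma>0$ and $0<\gamma<1/4$. Let $Z_n=c_\gamma n^{-\gamma}e_1$ when $d$ divides $n$, and $Z_n=e_{(n\bmod d)+1}$ otherwise. Write $\phi_n=(1,X_n^T)^T$ and $a_n=\pi'(\widehat\beta_{n-1}^T\phi_n)$. The algorithm is (1) with $Q_0=\alpha I_d$ and

$$g_n(h)=\left(\pi(h^T\phi_n)-Y_n\right)\phi_n+\lambda Ah,\qquad Q_n=Q_{n-1}+a_n\phi_n\phi_n^T+\lambda dZ_nZ_n^T.\tag{4}$$

This is exactly algorithm (13) of [4], written in terms of $Q_n$ instead of its inverse.

### 3.3. Convergence results

**Theorem 2.** *If $\mathbb E\|X\|^3<\infty$, the estimates given by (1) and (4) satisfy (2). Consequently,*

$$\left\|\widehat\beta_n-\beta_\lambda\right\|^2=O\left(\frac{\ln\ln n}{n}\right)\quad a.s.$$

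*and*

$$\sqrt n\left(\widehat\beta_n-\beta_\lambda\right)\xrightarrow[n\to+\infty]{\mathcal L}\mathcal N\left(0,H_\lambda^{-1}\Sigma_\lambda H_\lambda^{-1}\right),\qquad\text{where }\ \Sigma_\lambda=\mathbb E\left[g_1(\beta_\lambda)g_1(\beta_\lambda)^T\right].$$

This contains Theorem 4 of [4], for the same algorithm and the same range of parameters. Its proof consists of Sections 4.1 and 4.3.

## Conclusion

The rate and the limit law of the ridge Newton estimates both come from the single expansion (2). The accumulated Hessian cancels the first-order variation of each observed gradient, so the only limit theorems needed are those for i.i.d. sums.

## 4. Proof

We write

$$u_n=\widehat\beta_n-\beta_\lambda,\qquad\widehat g_n=g_n(\widehat\beta_{n-1}),\qquad M_n=\sum_{k=1}^ng_k(\beta_\lambda).$$

The letter $C$ denotes deterministic constants that may change from line to line. For random sequences, $O$ and $o$ are understood almost surely, with constants that may depend on the sample path.

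### 4.1. Preliminaries

**Reduction to (2).** In both theorems, the vectors $g_k(\beta_\lambda)$ are i.i.d., centered and square integrable. Let $\Sigma_\lambda$ be their covariance. The law of the iterated logarithm [5] and the central limit theorem give

$$\|M_n\|=O\left(\sqrt{n\ln\ln n}\right)\qquad\text{and}\qquad M_n/\sqrt n\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Sigma_\lambda).\tag{5}$$

If (2) holds, then $\sqrt n\,u_n=-\left(H_\lambda^{-1}+o(1)\right)\left(M_n/\sqrt n+o(1)\right)$. The rate follows from (5), and the limit law follows from (5) and Slutsky's lemma. It therefore suffices to prove (2).

**An identity.** Let $B_n$ be any matrices and set $P_n=Q_n+B_n$. Since $u_n-u_{n-1}=-Q_n^{-1}\widehat g_n$,

$$P_nu_n-P_{n-1}u_{n-1}=(P_n-P_{n-1})u_{n-1}-\widehat g_n-B_nQ_n^{-1}\widehat g_n.\tag{6}$$

**Lemma 1.** *Let $0<s<1$, let $(w_n)_{n\ge1}$ and $(v_n)_{n\ge0}$ be nonnegative real sequences, and set $W_n=\sum_{k=1}^nw_k$.*

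*(i) If $W_n=O(n)$, then $\sum_{k=1}^nk^{-s}w_k=O(n^{1-s})$. The same holds with $o$ in place of $O$.*

*(ii) If $W_n=o(n)$ and $nv_n=O\left(n^{1-s}+\sum_{k=1}^nw_kv_{k-1}\right)$, then $v_n=O(n^{-s})$.*

*Proof.* Summation by parts gives $\sum_{k\le n}k^{-s}w_k\le n^{-s}W_n+\sum_{k<n}k^{-s-1}W_k$, which proves (i).

For (ii), let $m_n=\max_{1\le k\le n}k^sv_{k-1}$. By (i), $\sum_{k\le n}w_kv_{k-1}\le o(n^{1-s})\,m_n$. Hence there is a constant $K$ such that $(n+1)^sv_n\le K+m_n/2$ for all large $n$. For these $n$ we have $m_{n+1}\le\max\{m_n,2K\}$, so $(m_n)$ is bounded. $\square$

### 4.2. Proof of Theorem 1

Take $P_n=\alpha I_p+\sum_{k\le n}(X_kX_k^T+\lambda I_p)$. Then $B_n=P_n-Q_n$ is periodic, so $P_n/n$ and $Q_n/n$ both tend to $H_\lambda$ by the strong law of large numbers. Since $\widehat g_n=g_n(\beta_\lambda)+(P_n-P_{n-1})u_{n-1}$, summing (6) gives

$$\|P_nu_n+M_n\|=O\left(1+\sum_{k=1}^n\frac{\|g_k(\beta_\lambda)\|}{k}+\sum_{k=1}^nw_k\|u_{k-1}\|\right),\qquad w_k=\frac{1+\|X_k\|^2}{k}.$$

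By the strong law and Lemma 1(i), both $\sum_{k\le n}\|g_k(\beta_\lambda)\|/k$ and $\sum_{k\le n}w_k$ are $O(n^{1/4})$. By (5) and Lemma 1(ii) with $s=1/4$, we get $u_n\to0$. The right-hand side above is then $O(n^{1/4})$, and (2) follows. $\square$

### 4.3. Proof of Theorem 2

We use repeatedly that $\|\phi_n\|\ge1$.

**Step 1: Descent in expectation.** Among $Z_1,\dots,Z_n$, at least $\lfloor n/d\rfloor$ vectors lie on each coordinate axis, and all have norm at least $\min\{1,c_\gamma\}n^{-\gamma}$. Together with $Q_0=\alpha I_d$, this gives $\|Q_n^{-1}\|\le\|Q_{n-1}^{-1}\|\le Cn^{2\gamma-1}$. Therefore

$$\left\|Q_{n-1}^{-1}-Q_n^{-1}\right\|=\left\|Q_{n-1}^{-1}(Q_n-Q_{n-1})Q_n^{-1}\right\|\le Cn^{4\gamma-2}\|\phi_n\|^2.$$

Let $V_n=1+G_\lambda(\widehat\beta_n)$ and $b_n=\nabla G_\lambda(\widehat\beta_{n-1})$, which is the conditional mean of $\widehat g_n$ given the past. As $\lambda\|Ah\|^2\le2G_\lambda(h)$, we have $\|\widehat g_n\|\le C\|\phi_n\|V_{n-1}^{1/2}$, and hence $\|b_n\|\le CV_{n-1}^{1/2}$. Since the Hessian is bounded, Taylor's formula yields

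$$\begin{aligned}V_n&\le V_{n-1}-b_n^TQ_n^{-1}\widehat g_n+C\left\|Q_n^{-1}\widehat g_n\right\|^2\\&\le\left(1+Cn^{4\gamma-2}\|\phi_n\|^3\right)V_{n-1}-b_n^TQ_{n-1}^{-1}\widehat g_n.\end{aligned}$$

The pair $(X_n,Y_n)$ is independent of the past. So all terms are integrable by induction, and

$$\mathbb E[V_n]+\mathbb E\left[b_n^TQ_{n-1}^{-1}b_n\right]\le\left(1+Cn^{4\gamma-2}\right)\mathbb E[V_{n-1}].$$

Because $\gamma<1/4$, the series $\sum n^{4\gamma-2}$ converges, so $\mathbb E[V_n]$ is bounded. Summing the inequality then gives $\sum_n\mathbb E[b_n^TQ_{n-1}^{-1}b_n]<\infty$. The strong law gives $\|Q_n\|=O(n)$, and we conclude that

$$\sum_{n\ge1}\frac{\|b_n\|^2}{n}<\infty\quad a.s.\tag{7}$$

From here on, the argument is pathwise.

**Step 2: Cesàro convergence.** Put

$$\varepsilon_n=\min\{1,\|u_{n-1}\|\},\qquad w_n=\|\phi_n\|^3\varepsilon_n+n^{-2\gamma}.$$

Let $c>0$ be a lower bound for the eigenvalues of $\nabla^2G_\lambda$ on the closed unit ball centered at $\beta_\lambda$. For a unit vector $v$ and $t\ge0$,

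$$v^T\nabla G_\lambda(\beta_\lambda+tv)=\int_0^tv^T\nabla^2G_\lambda(\beta_\lambda+xv)\,v\,dx\ge c\min\{1,t\}.$$

Thus $\|b_n\|\ge c\,\varepsilon_n$. By (7) and Kronecker's lemma, $\sum_{k\le n}\varepsilon_k^2=o(n)$, so $\sum_{k\le n}\varepsilon_k=o(n)$ by the Cauchy–Schwarz inequality.

For every integer $L\geq 1$, we have $\|\phi_k\|^3\varepsilon_k\le L^3\varepsilon_k+\|\phi_k\|^3\mathbf 1_{\{\|\phi_k\|>L\}}$. The strong law then bounds $\limsup n^{-1}\sum_{k\le n}w_k$ by $\mathbb E\left[\|\phi\|^3\mathbf 1_{\{\|\phi\|>L\}}\right]$. Letting $L\to\infty$, we obtain

$$\sum_{k=1}^nw_k=o(n).\tag{8}$$

**Step 3: Linearization.** Let $B_n=\lambda\sum_{k\le n}(A-dAZ_kZ_k^T)$ and $P_n=Q_n+B_n$. Any $d$ consecutive matrices $AZ_kZ_k^T$ add up to $A$, so $(B_n)$ is periodic, hence bounded. Moreover,

$$P_n-P_{n-1}=a_n\phi_n\phi_n^T+\lambda A+T_n,$$

where $T_n=\lambda d(I_d-A)Z_nZ_n^T$ satisfies $\|T_n\|\le Cn^{-2\gamma}$.

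The function $\pi'$ is 1-Lipschitz with values in $[0,1]$. For every $t$ in the closed interval between $\beta_\lambda^T\phi_n$ and $\widehat\beta_{n-1}^T\phi_n$, we therefore have $|a_n-\pi'(t)|\le\|\phi_n\|\varepsilon_n$, and so

$$\left\|P_n-P_{n-1}-\pi'(t)\phi_n\phi_n^T-\lambda A\right\|\le Cw_n.\tag{9}$$

We use (9) twice. First take $t=\beta_\lambda^T\phi_n$ and sum over $n$. By (8) and the strong law, $P_n/n\to H_\lambda$. Hence $Q_n/n\to H_\lambda$, which is the first half of (2).

Next, the mean value theorem for the scalar function $\pi$ provides a $t$ in the same interval such that

$$\widehat g_n=g_n(\beta_\lambda)+\left(\pi'(t)\phi_n\phi_n^T+\lambda A\right)u_{n-1}.$$

Inserting this in (6) and using (9), we get

$$\left\|P_nu_n-P_{n-1}u_{n-1}+g_n(\beta_\lambda)\right\|\le Cw_n\|u_{n-1}\|+Cn^{2\gamma-1}\|\widehat g_n\|.$$

Here $\|\widehat g_n\|\le C(\|\phi_n\|+\|u_{n-1}\|)$ and $n^{2\gamma-1}\le n^{-2\gamma}\le w_n$. Also, $\sum_{k\le n}k^{2\gamma-1}\|\phi_k\|=O(n^{2\gamma})$ by the strong law and Lemma 1(i). Summing therefore gives

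$$\|P_nu_n+M_n\|\le C\sum_{k=1}^nw_k\|u_{k-1}\|+O\left(n^{2\gamma}\right).\tag{10}$$

**Step 4: The remainder.** Since $P_n/n$ converges to an invertible matrix, (5) and (10) imply

$$n\|u_n\|=O\left(n^{1/2+\gamma}+\sum_{k=1}^nw_k\|u_{k-1}\|\right).$$

By (8), Lemma 1(ii) applies with $s=1/2-\gamma$ and gives $\|u_n\|=O(n^{\gamma-1/2})$. It follows that

$$w_k\|u_{k-1}\|\le\|\phi_k\|^3\|u_{k-1}\|^2+k^{-2\gamma}\|u_{k-1}\|=O\left(k^{2\gamma-1}\|\phi_k\|^3+k^{-1/2-\gamma}\right).$$

By the strong law and Lemma 1(i), inequality (10) becomes

$$\|P_nu_n+M_n\|=O\left(n^{2\gamma}+n^{1/2-\gamma}\right)=o(\sqrt n),$$

because $0<\gamma<1/4$. Finally, $P_nu_n-Q_nu_n=B_nu_n\to0$. This proves the second half of (2), and with it Theorem 2. $\square$
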